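# Short Clauses versus Long Clauses in the Maximum Satisfiability Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite programming algorithm of Asano, Ono and Hirata for MAX SAT guarantees a factor 0.87856 on clauses with at most two literals and a factor of about $3.5/k$ on clauses with $k$ literals. Assuming the Unique Games Conjecture and NP ⊄ BPP, we determine how far such a guarantee can be improved for large $k$. Let $\beta=0.94016\ldots$ be the Lewin–Livnat–Zwick ratio for MAX 2SAT. For every $3/4\le\alpha<\beta$, we give an algorithm with factor $\alpha$ on the short clauses and factor $1-\theta(\alpha)^k$ on each length $k\ge3$, where $\theta(\alpha)<1$ is explicit. Under the two assumptions, no smaller base is possible. Numerically, $\theta(0.87856)\approx0.889$. At $\alpha=\beta$, under the same assumptions, the best factor on length $k$ no longer tends to 1. It equals $\lambda+(L+o(1))\sqrt{(\ln k)/k}$, where $\lambda\approx0.4236$ and $L\approx0.856$.

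## 1 Introduction

MAX SAT asks for a truth assignment that satisfies clauses of the largest possible total weight. Many algorithms for it combine several procedures, each with a separate guarantee for every clause length. Let $W_k(x)$ be the weight of the clauses of length $k$ satisfied by an assignment $x$. Building on Goemans and Williamson [10], Asano, Ono and Hirata [2, Lemma 2] find an assignment of value at least

$$0.87856\Big(W_1(x)+W_2(x)+\sum_{k\ge3}\frac{4k}{(k+1)^2}W_k(x)\Big).\tag{1}$$

They state this for an optimal $x$, and their proof gives it for every $x$. They combine it with a version of Yannakakis's algorithm [20], which has factor $3/4$ on lengths 1 and 2 and factor $1-(3/4)^k$ on lengths $k\ge5$. They close by suggesting the use of the 0.931-approximation algorithm for MAX 2SAT [9]. This raises the question of what can be guaranteed on long clauses once the factor on short clauses is fixed.

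Later work has mainly concerned a single ratio for all lengths. For MAX SAT it was raised to 0.7846 [3] and 0.7968 [5], and a recent preprint gives 5/6 [21]. The ratio 0.8734 is hard under the Unique Games Conjecture (UGC) [7]. For MAX 3SAT the ratio 7/8 is attainable [14]. For MAX 2SAT, Lewin, Livnat and Zwick [16] gave an algorithm of ratio $\beta=0.94016\ldots$. Austrin [4] proved it optimal under UGC, subject to a conjecture on its worst configurations. Brakensiek, Huang and Zwick [8] proved that conjecture using interval arithmetic.

We first give, for every $3/4\le\alpha<\beta$, an algorithm with factor $\alpha$ on lengths 1 and 2 and factor $1-\theta(\alpha)^k$ on every length $k\ge3$ (Theorem 1). We then show that the base $\theta(\alpha)$ is optimal for large $k$, assuming UGC and NP ⊄ BPP (Theorem 2). Numerically, $\theta(\alpha)=\alpha$, as in Yannakakis's algorithm, up to $\alpha\approx0.866$. Beyond that point, $\theta(0.87856)\approx0.889$ and $\theta(0.931)\approx0.983$. These three decimals are not used in the proofs.

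We next treat $\alpha=\beta$ (Theorem 3). Under the same assumptions, the best factor on length $k$ tends to $0.4236\ldots$, and we find the next term of its expansion. Thus an algorithm that is optimal on short clauses cannot guarantee even one half on long clauses, although a random assignment satisfies almost all of them. It cannot guarantee 7/8 on length 3 either.

Our algorithms use the threshold rounding of [16] followed by random flips, a device used in [1, 5]. The main new step is a symmetrization inequality that locates the worst configurations for all $\alpha$ at once. At $\alpha=\beta$ it recovers the main theorem of [8] analytically, given only the numerical value of $\beta$. Our hard instances combine Austrin's 2-clauses with long clauses of the kind used in [11, 7]. Theorem 3 also uses the stability theorem of Mossel and Neeman [17], who applied it to show that near-optimal MAX CUT roundings are close to hyperplane rounding.

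## 2 Preliminaries

An instance consists of clauses $C_j$ with weights $w_j\ge0$ of total $W$. The variables in a clause are distinct. We write $1$ for true and $-1$ for false.

Factors $\gamma_1,\gamma_2,\dots$ are *attainable* if, for each fixed $\varepsilon>0$, a randomized polynomial time algorithm finds an assignment of expected value at least

$$\sum_k\gamma_kW_k(x)-\varepsilon W\qquad\text{for every assignment }x.$$

Factors that we do not specify are 0.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\varphi_\rho$ be the bivariate density with correlation $\rho$. Let $g_1,g_2$ be standard normal with correlation $\rho$, and let $X_i=\operatorname{sgn}(g_i+t_i)$. We use Plackett's identity

$$\frac{\partial}{\partial\rho}\mathbf E[X_1X_2]=4\varphi_\rho(t_1,t_2).\tag{2}$$

For $0\le b<1$, let $\Gamma_b(m)$ be the value of $\mathbf E[X_1X_2]$ when

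$$\rho=-\frac{1-b}{1+b},\qquad t_1=t_2=\tau=\Phi^{-1}\Big(\frac{1+m}2\Big).$$

Both $X_i$ then have mean $m$. For $b>0$ we have $\Gamma_b'(m)=2(2\Phi(\tau/\sqrt b)-1)$. Hence $\Gamma_b$ is strictly convex and $|\Gamma_b'|\le2$.

Call $(\alpha,\kappa)$ *admissible* if $2\alpha-1\le\kappa\le1$ and

$$\kappa^2\,\Gamma_b(\alpha b/\kappa)\le3-4\alpha+2\alpha b\qquad\text{for all }0\le b<\min\{1,\kappa/\alpha\}.\tag{3}$$

Austrin's constant $\beta\approx0.940166$ is the number for which $(\beta,1)$ satisfies (3), with equality at some $b=b_0$. Here $b_0\approx0.162478$ (see [4] and [8, Section 3]).

Let $3/4\le\alpha\le\beta$. Then $(\alpha,\alpha/\beta)$ is admissible. Indeed, for $\kappa=\alpha/\beta$ the left side of (3) is at most $\kappa^2(3-4\beta+2\beta b)$, and the right side exceeds this by

$$(1-\kappa)\big(3+(3-4\beta+2\beta b)\kappa\big)\ge0 .$$

The admissible values of $\kappa$ form a closed set, so we may define

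$$\kappa(\alpha)=\min\{\kappa:(\alpha,\kappa)\text{ is admissible}\}\le\frac\alpha\beta,\qquad\theta(\alpha)=\frac{1+\kappa(\alpha)}2.\tag{4}$$

## 3 An Algorithm with Factors $\alpha$ and $1-\theta^k$

Fix an admissible pair with $3/4\le\alpha\le\beta$ and $\kappa\le\alpha/\beta$. Put

$$c=\alpha/\kappa>0.94,\qquad\theta=(1+\kappa)/2\ge\alpha.$$

The target factors are $\gamma_1=\gamma_2=\alpha$ and $\gamma_k=1-\theta^k$ for $k\ge3$. The algorithm has three steps.

1. Solve a semidefinite relaxation to within $\varepsilon W$.
2. Round the vectors by thresholds.
3. Flip each variable independently with probability $1-\theta$.

### 3.1 The Relaxation

There is a unit vector $v_0$ for true and a unit vector $v_i$ for each variable. A negated variable has the vector $-v_i$. For literals with vectors $u_i,u_l$, put

$$b_i=v_0\cdot u_i,\quad b_{il}=u_i\cdot u_l,\quad p_i=\frac{1+b_i}2,\quad p_{il}=\frac{1+b_i+b_l+b_{il}}4 .$$

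We maximize $\sum_j\gamma_{|C_j|}w_jz_j$ subject to $0\le z_j\le1$ and

$$-1+|b_i+b_l|\le b_{il}\le1-|b_i-b_l|\qquad\text{for all }i,l,\tag{5}$$

$$z_j\le\sum_{i\in C_j}p_i-\sum_{il\in T}p_{il}\qquad\text{for every spanning tree }T\text{ on the literals of }C_j.\tag{6}$$

Inequality (6) is Hunter's bound [12]. It holds for truth assignments because $\ell\ge1$ true literals span at most $\ell-1$ edges of $T$. The quadratic clause constraint of [2] is its average over all stars. A maximum spanning tree computation separates (6), so Step 1 takes polynomial time. For long clauses, (6) is needed only in Section 6.

### 3.2 Threshold Rounding

Define

$$t(b)=\Phi^{-1}\Big(\frac{1+cb}2\Big),$$

with $t(b)=\pm\infty$ when $\pm cb\ge1$. Draw one standard Gaussian vector, and let $g_i$ be its inner product with the unit vector in the direction of $v_i-b_iv_0$. If $|b_i|=1$, use an independent standard normal instead. Step 2 assigns

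$$X_i=\operatorname{sgn}(g_i+t(b_i)).$$

Since $t$ is odd, the same rule describes negated literals. With $\sigma_i=\sqrt{1-b_i^2}$, the correlation of $g_i$ and $g_l$ is

$$\rho_{il}=\frac{b_{il}-b_ib_l}{\sigma_i\sigma_l},$$

or 0 if $\sigma_i\sigma_l=0$. We write $K(b_1,b_2,b_{12})=\mathbf E[X_1X_2]$. In particular, $K(b,b,2b-1)=\Gamma_b(cb)$ for the values of $b$ in (3).

## 4 Analysis of the Algorithm

Condition (3) concerns only the configurations $(b,b,2b-1)$. We show that it controls all the others. Put

$$\bar b=\min\{0.94,\,1/c\},\qquad h(b)=e^{t(b)^2/2}.$$

A square centered at the origin has no more Gaussian measure than the centered disc of equal area. This gives Pólya's inequality $(2\Phi(t)-1)^2\le1-e^{-2t^2/\pi}$. Therefore

$$h(b)^{-2}\le(1-0.94^2b^2)^{3/2}\le1-1.01\,b^2\qquad(0\le b<\bar b).\tag{7}$$

The last inequality holds at $b=0$ and at $b=0.94$, and hence in between by convexity in $b^2$.

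**Lemma 1** *Let $\delta,\zeta\ge0$ and $\delta+\zeta<\bar b$. Put*

$$S=\frac{t(\delta+\zeta)+t(\delta-\zeta)}2,\qquad D=\frac{t(\delta+\zeta)-t(\delta-\zeta)}2,\qquad\xi=\frac{\zeta}{\sqrt{1-\delta^2}}.$$

*Then $\xi<\bar b$, and $S=\Lambda\,t(\delta)$ for some $\Lambda$ with $h(\xi)\le\Lambda\le e^{D^2/2}$.*

**Proof.** We have $\xi\le\zeta/(1-\delta)<\bar b$. If $\delta=0$, take $\Lambda=h(\zeta)$. Suppose that $\delta>0$.

With $C=c\sqrt{\pi/2}$ we have $t'=Ch$. As $\zeta$ grows from 0,

$$\frac{dS}{dD}=\frac{h(\delta+\zeta)-h(\delta-\zeta)}{h(\delta+\zeta)+h(\delta-\zeta)}=\tanh(SD)\le SD .$$

Integration gives $\Lambda\le e^{D^2/2}$.

Since $t''=t\,(t')^2$, we have $t^{(n)}=P_n(t)(t')^n$, where $P_0(t)=t$ and $P_{n+1}=P_n'+ntP_n$. These polynomials have nonnegative coefficients. Hence, for $t\ge0$,

$$P_{2j}(t)\ge P_{2j}'(0)\,t=P_{2j+1}(0)\,t .$$

All derivatives of the odd function $t$ are nonnegative on $[0,1/c)$. By Bernstein's theorem, $t$ is the sum of its Maclaurin series on $(-1/c,1/c)$, and we may expand it about $\delta$. By (7), $\zeta t'(\delta)\ge C\xi$. Thus

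$$S=\sum_{j\ge0}\frac{t^{(2j)}(\delta)\,\zeta^{2j}}{(2j)!}\ge t(\delta)\sum_{j\ge0}\frac{P_{2j+1}(0)(C\xi)^{2j}}{(2j)!}=t(\delta)\frac{t'(\xi)}C=t(\delta)h(\xi).\qquad\square$$

**Lemma 2** *Let $(b_1,b_2,b_{12})$ satisfy (5), with $|b_2|\le b_1<\bar b$ and $\rho_{12}\le0$. Put $\delta=(b_1+b_2)/2$, $a=(1+b_{12})/2$ and $a'=\min\{a,\bar b\}$. Then*

$$K(b_1,b_2,b_{12})\le K(\delta,\delta,b_{12})\le K(a',a',b_{12}).$$

**Proof.** Use the notation of Lemma 1 with $\zeta=(b_1-b_2)/2$. Integrate (2) from $\rho=-1$ and substitute $\rho=2y^2-1$. With $Y^2=(1+\rho_{12})/2$, this gives

$$K(b_1,b_2,b_{12})=-1+2c\delta+\frac4\pi\int_0^Y\exp\Big(-\frac{S^2}{2y^2}-\frac{D^2}{2(1-y^2)}\Big)\frac{dy}{\sqrt{1-y^2}}.\tag{8}$$

The configuration $(\delta,\delta,b_{12})$ has correlation

$$\rho_0=\frac{\rho_{12}\sigma_1\sigma_2-\zeta^2}{1-\delta^2}\le0 .$$

For it, (8) holds with $S,D,Y$ replaced by $t(\delta),0,Y_0$, where $Y_0^2=(1+\rho_0)/2$.

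We have $\sigma_1\sigma_2\le(\sigma_1^2+\sigma_2^2)/2=1-\delta^2-\zeta^2$. As $\rho_{12}\le0$, it follows that $Y_0^2\ge(1-\xi^2)Y^2$. Lemma 1 and (7) now give

$$\frac{Y^2}{\Lambda^2}\le\frac{1-1.01\xi^2}{1-\xi^2}\,Y_0^2\le(1-0.01\zeta^2)\,Y_0^2 .\tag{9}$$

Substitute $y=\Lambda u$ in (8). By Bernoulli's inequality and Lemma 1,

$$\frac{\Lambda^2(1-u^2)}{1-y^2}=1+\frac{\Lambda^2-1}{1-y^2}\le\Lambda^{2/(1-y^2)}\le e^{D^2/(1-y^2)} .$$

So the new integrand is at most $e^{-t(\delta)^2/(2u^2)}/\sqrt{1-u^2}$. Therefore

$$K(\delta,\delta,b_{12})-K(b_1,b_2,b_{12})\ge\frac4\pi\int_{Y/\Lambda}^{Y_0}e^{-t(\delta)^2/(2u^2)}\frac{du}{\sqrt{1-u^2}}\ge0 .\tag{10}$$

For the second inequality, note that $\delta\le a'$ by (5). Let $\delta<b<a'$. The correlation $\rho$ of $(b,b,b_{12})$ satisfies $1-\rho=(1-b_{12})/(1-b^2)$, so $-1<\rho\le\rho_0\le0$. Put $t=t(b)$ and $s=t\sqrt{(1-\rho)/(1+\rho)}\ge t$. The function

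$$R(s)=\frac{2\Phi(s)-1}{s\varphi(s)}=2\int_0^1e^{s^2(1-u^2)/2}\,du$$

is increasing, and $R(t)=cb/(t\varphi(t))$. By (2), and then by $R(s)\ge R(t)$ and (7),

$$\frac{d}{db}K(b,b,b_{12})=2s\varphi(s)\Big(cR(s)-\frac{4b\,\varphi(t)}{t(1-b^2)}\Big)\ge\frac{2bs\,\varphi(s)}{t\,\varphi(t)}\Big(c^2-\frac2\pi\Big)>0 .\tag{11}$$

This proves the second inequality. □

**Lemma 3** *If $(b_1,b_2,b_{12})$ satisfies (5) and $|b_1|,|b_2|\le1/c$, then*

$$\kappa^2K(b_1,b_2,b_{12})\le3(1-\alpha)+\alpha b_{12}.\tag{12}$$

**Proof.** Exchanging the literals or negating both leaves (12) unchanged. So assume that $b_1\ge|b_2|$.

*Case 1: $b_1\ge\bar b$.* The means of $X_1,X_2$ are $cb_1,cb_2$. Using (5),

$$K\le1-c(b_1-b_2)\le1-2cb_1+c(1+b_{12}).$$

Since $\kappa^2c\le\alpha$, it suffices to show that $\kappa^2-2\alpha\kappa b_1\le3-4\alpha$. If $b_1=1/c$, this is (3) at $b=0$. Otherwise $b_1\ge0.94$. Then $\alpha b_1\le\kappa\le1$ and $\alpha<0.941$ give

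$$\kappa^2-2\alpha\kappa b_1\le1-2\alpha b_1\le1-1.88\alpha<3-4\alpha .$$

*Case 2: $b_1<\bar b$ and $\rho=\rho_{12}>0$.* By (5), $b_{12}-b_1b_2\le\sigma_i^2$ for both $i$. Hence $\rho\le\min\{\sigma_1/\sigma_2,\sigma_2/\sigma_1\}$. Also

$$\kappa^2\operatorname{Var}X_i\le B_i:=1-\alpha^2+\alpha^2\sigma_i^2 .$$

The Hermite expansion shows that functions of $g_1$ and $g_2$ have correlation at most $\rho$. Thus

$$\kappa^2K\le\alpha^2b_1b_2+\frac\rho2\Big(B_1\frac{\sigma_2}{\sigma_1}+B_2\frac{\sigma_1}{\sigma_2}\Big)\le\alpha^2b_{12}+1-\alpha^2 .$$

This is below the right side of (12) by at least $2(1-\alpha)^2$.

*Case 3: $b_1<\bar b$ and $\rho_{12}\le0$.* Lemma 2 replaces both biases by $a'$ and keeps $b_{12}$. The new triple satisfies (5). If $a'=\bar b$, Case 1 applies. Otherwise the triple is $(a,a,2a-1)$, and (12) is (3). □

We now bound the probability that a clause is satisfied after Step 3. Literal $i$ is true with probability $Q_i$, which is $(1-\alpha)/2+\alpha p_i$ clipped to $[1-\theta,\theta]$. Consider a clause $C_j$ of length at most 2.

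If some $Q_i$ equals $\theta$, the clause is satisfied with probability at least $\alpha$. Otherwise $Q_i\ge(1-\alpha)/2+\alpha p_i$ for each literal, which settles length 1. If the length is 2 and, say, $Q_1=1-\theta$, then

$$Q_2\ge(1-\alpha)+\alpha(p_1+p_2)-(1-\theta)\ge\alpha z_j .$$

In the remaining case nothing is clipped. By Lemma 3 and (6), the probability is then

$$\frac{3+\alpha b_1+\alpha b_2-\kappa^2K}4\ge\alpha\,\frac{3+b_1+b_2-b_{12}}4\ge\alpha z_j .\tag{13}$$

Finally, given the outcome of Step 2, the literals of any clause are independent, and each is false with probability at most $\theta$. Taking $\kappa=\kappa(\alpha)$ proves our first result.

**Theorem 1** *For every $3/4\le\alpha<\beta$, the factors $\gamma_1=\gamma_2=\alpha$ and $\gamma_k=1-\theta(\alpha)^k$ for all $k\ge3$ are simultaneously attainable.*

## 5 Hard Instances

### 5.1 From Gaussian Inequalities to Hardness

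Fix $b\in(0,1)$. A *type* $T$ consists of a weight $w_T\ge0$, a sign $\pm$, and a distribution $\nu_T$ on $\{-1,1\}^k$ whose coordinates all have mean $b$. The sign says whether the clause has all its variables unnegated or all negated. Its value is

$$C_T(y)=1-\prod_{i=1}^k\frac{1\mp y_i}2 .$$

For measurable $f:\mathbb R^d\to[-1,1]$, put

$$V_T^*=w_T\,\mathbf E_{\nu_T}C_T(y),\qquad V_T(f)=w_T\,\mathbf E\,C_T(f(G_1),\dots,f(G_k)).$$

Here $G_1,\dots,G_k$ are standard Gaussian vectors which, independently in each coordinate, have the correlation matrix of $\nu_T$.

The next lemma is the standard reduction of [15, 4, 18], with completeness recorded separately for each type.

**Lemma 4** *Assume UGC and NP ⊄ BPP. Suppose that finitely many types with a common mean $b$ and lengths $k(T)$ satisfy*

$$\sup_{d,f}\sum_TV_T(f)<\sum_T\gamma_{k(T)}V_T^* .$$

*Then these factors are not attainable, even on instances with only the lengths $k(T)$.*

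**Proof.** Take a regular bipartite unique game with $d$ labels. Create a variable $(v,y,i)$ for each right vertex $v$, each $y\in\{-1,1\}^d$ and each $1\le i\le M$. Distribute the weight $w_T$ over clauses according to the following experiment.

1. Choose a left vertex $u$ and independent neighbors $v_1,\dots,v_k$.
2. Choose a matrix with rows $y_1,\dots,y_k$ and $d$ independent columns from $\nu_T$. Resample each entry independently, with mean $b$, with probability $\eta$.
3. Choose distinct random indices $i_1,\dots,i_k$. Form the clause of the given sign on the variables $(v_l,y_l\circ\pi_{uv_l},i_l)$, where $\pi_{uv}$ is the permutation on the edge $uv$.

Fix $\varepsilon>0$, and take $\eta$ small and $M$ large. Suppose that a labeling satisfies nearly all edges. Assign to $(v,y,i)$ the coordinate of $y$ named by the label of $v$. This satisfies weight at least $V_T^*-\varepsilon$ of every type.

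Conversely, take any assignment. Let $f_u(y)$ be the average value of $(v,y\circ\pi_{uv},i)$ over the neighbors $v$, the indices $i$, and the resampling of $y$. Up to $O(1/M)$, the assignment has value

$$\mathbf E_u\sum_Tw_T\,\mathbf E\,C_T(f_u(y_1),\dots,f_u(y_k)),$$

with columns drawn from $\nu_T$. Fix $\tau>0$. If the game has sufficiently small value, influence decoding [15] shows that, for all but an $\varepsilon$ fraction of the $u$, every influence of $f_u$ is at most $\tau$.

The multilinear polynomial $f_u$ has variance at most $(1-\eta)^{2n}$ above degree $n$. For such polynomials we use the invariance principle [13]. It says that replacing the columns by Gaussian columns with the same means and covariances changes the expectation of a fixed Lipschitz function of the $k$ values by $o(1)$ as $\tau\to0$, uniformly in $d$. Apply it to $C_T$ with its arguments clipped to $[-1,1]$. All types have the same marginals, so the same clipped polynomial serves as $f$ for all of them. The assignment therefore has value at most $\sup_{d,f}\sum_TV_T(f)+O(\varepsilon)$.

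For small $\varepsilon$, repeated runs of an algorithm with the stated factors would distinguish the two cases. □

Let $U_\rho$ be the Gaussian noise operator, and put $U=U_{-r}$ with $r=(1-b)/(1+b)$. A *half-space function* is $1$ on a half-space and $-1$ elsewhere.

Borell's theorem [6] states that $\langle f_1,Uf_2\rangle\ge\Gamma_b(m)$ for $\pm1$-valued functions $f_1,f_2$ of mean $m$. Mossel and Neeman [17, Theorem 1.4 and the remarks after it] prove stability. In the form we need, if the difference tends to 0 and $m$ stays away from $\pm1$, then the $L^1$ distance from $f_1$ to a half-space function tends to 0, uniformly in $d$.

**Lemma 5** *Every $f:\mathbb R^d\to[-1,1]$ satisfies $\langle f,Uf\rangle\ge\Gamma_b(\mathbf Ef)$. Suppose that, along a sequence of functions in any dimensions, $\mathbf Ef\to m\in(-1,1)$ and $\langle f,Uf\rangle\to\Gamma_b(m)$. Then $\mathbf E|f-H|\to0$ for suitable half-space functions $H$ of mean $m$.*

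**Proof.** Let $f_1$ be a $\pm1$-valued function of mean $\mathbf Ef$ that equals 1 where $Uf$ is smallest. Obtain $f_2$ from $f_1$ in the same way. Then

$$\langle f,Uf\rangle\ge\langle f_1,Uf\rangle\ge\langle f_1,Uf_2\rangle\ge\Gamma_b(\mathbf Ef).$$

Along the given sequence, stability yields $\mathbf E|f_1-H|\to0$. After a rotation we may take $H=\operatorname{sgn}(y_1+\tau)$, of mean $m$. It follows that $\langle f,UH\rangle\to\Gamma_b(m)=\langle H,UH\rangle$.

Now $UH=\psi(y_1)$ for a fixed strictly decreasing function $\psi$. Hence

$$\mathbf E\big[\,|f-H|\,|\psi(y_1)-\psi(-\tau)|\,\big]=\langle f-H,UH\rangle-\psi(-\tau)\,\mathbf E[f-H]\to0,$$

which implies $\mathbf E|f-H|\to0$. □

### 5.2 The Clauses

The *pair types* use Austrin's distribution. It gives probability $b$ to $(1,1)$, and probability $(1-b)/2$ to each of $(1,-1)$ and $(-1,1)$. Its correlation is $-r$.

Given $\alpha b<\kappa\le1$, put $\ell=\kappa\Gamma_b'(\alpha b/\kappa)/2$, and give the sign $\pm$ the weight $(1\pm\ell)/2$. The two types together have

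$$V^*=\frac{4+2\ell b-2b}4,\qquad V(f)=\frac{3+2\ell\,\mathbf Ef-\langle f,Uf\rangle}4 .$$

Apply Lemma 5 to $f/\kappa$, and bound $\Gamma_b$ by its tangent at $\alpha b/\kappa$. Whenever $|f|\le\kappa$, we obtain

$$\alpha V^*-V(f)\ge\tfrac14\big(\kappa^2\Gamma_b(\alpha b/\kappa)-(3-4\alpha+2\alpha b)\big).\tag{14}$$

In the *long type* of sign $\pm$, each literal must be true with probability $p_\pm=(1\pm b)/2$. Assume that $kp_\pm\ge1$. With probability $(kp_\pm-1)/(k-1)$ make all $k$ literals true. Otherwise make exactly one uniformly chosen literal true. The clause is always satisfied, and the correlation between coordinates is

$$\rho_\pm=1-\frac1{p_\pm(k-1)} .\tag{15}$$

### 5.3 Optimality of the Base

Let $0<\theta'<\theta(\alpha)$. Choose $\theta'<\theta_1<\theta_2<\theta(\alpha)$ with $\theta_2>1/2$, and put $\kappa=2\theta_2-1$. By (4), $(\alpha,\kappa)$ is not admissible. We choose short types accordingly.

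If $\kappa<2\alpha-1$, use one unnegated unit clause of weight 1, with $b$ so close to 1 that $\alpha(1+b)/2>\theta_2$. Otherwise (3) fails, and by continuity it fails at some $b>0$. Use the pair types for this $b$.

In both cases the short types have total weight 1, and there is $\varepsilon_0>0$ such that their values satisfy

$$0\le V(f)\le\alpha V^*-\varepsilon_0\qquad\text{whenever }|f|\le\kappa.\tag{16}$$

Add both long types, each with weight $w=\theta_1^{-k}$, and let $k\to\infty$. With $\gamma_k=1-(\theta')^k$, the right side in Lemma 4 is $\alpha V^*+2w-o(1)$.

Take any $f$, and put $\tilde f=U_{\sqrt{\rho_-}}f$. The Gaussian vectors of a long type are independent noisy copies of one Gaussian vector. So the negated long clause fails with probability $\mathbf E[((1+\tilde f)/2)^k]$. Since $\rho_+\ge\rho_-$, Jensen's inequality shows that the unnegated one fails with probability at least $\mathbf E[((1-\tilde f)/2)^k]$.

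If the two failure probabilities add up to more than $\theta_1^k$, the total value of $f$ is at most $2w$. Otherwise

$$\Pr[\,|\tilde f|>\kappa\,]\le(\theta_1/\theta_2)^k=o(1).$$

Moreover $\mathbf E\tilde f=\mathbf Ef$, and the Hermite expansion gives

$$|\langle f,Uf\rangle-\langle\tilde f,U\tilde f\rangle|\le\sup_n r^n(1-\rho_-^n)=o(1).$$

Applying (16) to $\tilde f$ clipped to $[-\kappa,\kappa]$ yields $V(f)\le\alpha V^*-\varepsilon_0+o(1)$.

In either case the total value is at most $\alpha V^*+2w-\varepsilon_0+o(1)$, uniformly in $d$ and $f$. Lemma 4 gives the converse of Theorem 1.

**Theorem 2** *Assume UGC and NP ⊄ BPP. Let $3/4\le\alpha<\beta$ and $0<\theta'<\theta(\alpha)$. For every sufficiently large $k$, the factors $\gamma_1=\gamma_2=\alpha$ and $\gamma_k=1-(\theta')^k$ are not attainable, even on instances with only these three lengths.*

## 6 The Factor $\beta$ on Short Clauses

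From now on $\alpha=c=\beta$ and $\kappa=1$. Put

$$p=\frac{1-b_0}2,\qquad q=1-p,\qquad t_0=t(b_0),\qquad\omega=\sqrt{\frac{\ln k}k},$$

$$\lambda=\Phi(-t_0)=\frac{1-\beta b_0}2\approx0.4236,\qquad L=\varphi(t_0)\sqrt{2/p}\approx0.856 .$$

For $k\ge3$, let $\lambda_k=\Pr[\max_iZ_i\ge t_0]$, where $Z_1,\dots,Z_k$ are jointly standard normal with common correlation $1-1/(p(k-1))$.

More generally, take $n\to\infty$ standard normals with common correlation $1-v$, where $v\ln n\to0$. Their maximum has the form $\sqrt{1-v}\,Z+\sqrt v\,M_n$, where $M_n$ is the maximum of $n$ independent standard normals. Conditioning on $M_n$ and expanding $\Phi$ gives

$$\Pr[\max\ge t_0]=\lambda+(1+o(1))\,\varphi(t_0)\sqrt{2v\ln n}.\tag{17}$$

In particular, $\lambda_k=\lambda+(L+o(1))\omega$.

### 6.1 The Upper Bound

Fix $k\ge3$ and $\gamma_k>\lambda_k$. Use the pair types with $b=b_0$. By (14), $V(f)\le\beta V^*$ for every $f$.

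If $V(f)\to\beta V^*$, strict convexity forces $\mathbf Ef\to\beta b_0$. Lemma 5 then shows that $f$ approaches half-space functions of this mean. By (15), these satisfy the negated long clause with probability $\lambda_k$.

So there is $w>0$ such that every $f$ with $V(f)>\beta V^*-w$ satisfies that clause with probability at most $(\lambda_k+\gamma_k)/2$. Give the negated long type the weight $w$. Every $f$ then has total value at most

$$\beta V^*+w\,\frac{\lambda_k+\gamma_k}2<\beta V^*+w\gamma_k .$$

Thus Lemma 4 excludes the pair $\gamma_2=\beta$, $\gamma_k>\lambda_k$.

For $k=3$ the correlation lies in $(-0.2,0)$. Also $t_0<0.2$ and $\Phi(t_0)>0.576$. On this interval, the derivative of $\Pr[\max_iZ_i<t_0]$ in the common correlation $\rho$ is

$$3\varphi_\rho(t_0,t_0)\,\Phi\Big(t_0\sqrt{\tfrac{1-\rho}{(1+\rho)(1+2\rho)}}\Big)<3\cdot0.163\cdot0.63<0.31 .$$

Hence $1-\lambda_3>0.576^3-0.062>1/8$.

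### 6.2 A Matching Algorithm

Uniform flips would destroy the factor $\beta$. However, we can still flip variables whose bias is away from $\pm b_0$. Put $\Delta_i=\big||b_i|-b_0\big|$.

**Lemma 6** *There is a constant $0<c_1\le1/2$ such that Step 2 satisfies every clause $C_j$ of length at most 2 with probability at least $\beta z_j+c_1\sum_{i\in C_j}\Delta_i^2$.*

**Proof.** A unit clause has slack at least $(1-\beta)/2$. By (13), it remains to show that (12) has slack $\Omega(\Delta_1^2+\Delta_2^2)$. In Cases 1 and 2 of Lemma 3, and in Case 3 with $a\ge0.94$, the slack is at least a positive constant. Consider Case 3 with $a<0.94$.

Write $\Gamma_b(\beta b)=-1+2\beta b+4N(b)$, so that $N(b)$ is the probability that both literals are false. The slack in (3) is $4(1-\beta-N(b))$, which is nonnegative and vanishes at $b_0$. With $t=t(b)$ and $s=t/\sqrt b$, identity (2) gives

$$N'(b)=\frac{\varphi(t)\varphi(s)}{\sqrt b\,(1+b)}\Big(1-(1+b)\,R(t)\,\frac{s\,\Phi(-s)}{\varphi(s)}\Big).$$

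Both $t$ and $s$ increase with $b$. The function $s\Phi(-s)/\varphi(s)=\int_0^\infty e^{-u-u^2/(2s^2)}du$ increases with $s$. So the expression in parentheses has negative derivative. It follows that $b_0$ is the only maximizer of $N$, and that $N''(b_0)<0$. The slack in (3) at $a$ is therefore $\Omega((a-b_0)^2)$.

We may now assume that $|a-b_0|\le b_0/2$. The derivative (11) is bounded below by a positive constant for $\max\{\delta,a/2\}<b<a$. So the second inequality of Lemma 2 has slack $\Omega(a-\delta)$.

Also $Y_0^2=(a-\delta^2)/(1-\delta^2)\ge a/(1+a)$. By (9) and (10), the first inequality of Lemma 2 has slack $\Omega(\zeta^2)$.

The three slacks add, and $\Delta_i\le\zeta+(a-\delta)+|a-b_0|$. □

Change Step 3 so that variable $i$ is flipped with probability $c_1\Delta_i^2$. By Lemma 6 and the union bound, clauses of length at most 2 keep the factor $\beta$.

**Lemma 7** *Fix $\epsilon>0$. For all sufficiently large $k$, the modified rounding satisfies every clause of length $k$ and relaxed value $z$ with probability at least $(\lambda+(L-\epsilon)\omega)z$.*

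**Proof.** Let $\Sigma=\sum_i\Delta_i^2$, summed over the clause. Let literal $j$ have the smallest $\Delta_j$, so that $\Delta_j\le\sqrt{\Sigma/k}$.

*Case 1: $\Sigma\ge k^{-1/3}$.* Then $\Delta_j\le k^{-1/3}\Sigma$. Literal $j$ ends up false with probability at most $1-\lambda+\Delta_j/2$. Given Step 2, each other literal $i$ independently ends up false with probability at most $1-c_1\Delta_i^2$. So the clause fails with probability at most

$$(1-\lambda)\,e^{\Delta_j-c_1\Sigma/2}\le1-\lambda-\Omega(k^{-1/3}).$$

This suffices, because $\omega=o(k^{-1/3})$.

In the remaining cases $\Sigma<k^{-1/3}$. Then every $\Delta_i\le k^{-1/6}$, and $\Delta_j\le k^{-2/3}$. A literal with $b_i>0$ is true with probability $1-\lambda-o(1)>1/2$, so we may assume that $b_i=-b_0\pm\Delta_i$ for all $i$.

Put $d_{il}=\|u_i-u_l\|^2/4=(1-b_{il})/2$. By (5), $|b_i-b_l|\le2d_{il}$. Hence $1-b_ib_l-\sigma_i\sigma_l=O((b_i-b_l)^2)=o(d_{il})$, and so

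$$1-\rho_{il}=(1+o(1))\,\frac{d_{il}}{2pq}.\tag{18}$$

*Case 2: $d_{ij}\ge A\omega^2$ for some $i$, where $A$ is a large absolute constant.* By (2) and (18),

$$\Pr[\max\{g_i,g_j\}\ge t_0]=\lambda+\int_{\rho_{ij}}^1\varphi_\rho(t_0,t_0)\,d\rho\ge\lambda+\Omega\big(\sqrt{d_{ij}}\big).$$

Moving to the actual thresholds and flipping these two literals costs $O(\Delta_i+\Delta_j)$. This is $o(\sqrt{d_{ij}})$, since $\Delta_i\le\min\{k^{-1/6},\Delta_j+2d_{ij}\}$. For large $A$, the clause is satisfied with probability at least $\lambda+L\omega$.

*Case 3: $d_{ij}<A\omega^2$ for all $i$.* Then all $d_{il}\le4A\omega^2$ and all $\Delta_i=O(k^{-2/3})$. A literal that is true after Step 2 is flipped with probability $O(k^{-4/3})$. So the clause is satisfied with probability at least

$$\Pr\big[\max_ig_i\ge t_0+O(k^{-2/3})\big]-O(k^{-4/3}).\tag{19}$$

This is at least $\lambda-o(1)$. Fixing a small $\eta>0$, we may therefore assume that $z>1-\eta q$.

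Renumber the literals so that $p_1\ge\dots\ge p_k$. For $i\ge2$ let $e_i=\min_{l<i}d_{il}$, and join $i$ to a minimizing $l$. This defines a spanning tree. On each of its edges,

$$p_i-p_{il}=\frac{d_{il}+p_i-p_l}2\le\frac{e_i}2 .$$

So (6) gives $z\le p_1+\frac12\sum_ie_i$, and hence $\sum_ie_i\ge2q(1-\eta)-o(1)$.

Let $I=\{i:e_i\ge2q(1-2\eta)/k\}$. Since every $e_i\le4A\omega^2$, we have $|I|=\Omega(k/\ln k)$. Distinct $i,l\in I$ satisfy $d_{il}\ge2q(1-2\eta)/k$. By (18),

$$\rho_{il}\le1-\frac{1-3\eta}{pk}.$$

By Slepian's inequality [19], raising all these correlations to this common bound cannot increase the probability that the maximum over $I$ exceeds a given threshold. For the resulting variables, the shift of threshold in (19) costs $O(k^{-2/3})=o(\omega)$. By (17), the quantity (19) is thus at least

$$\lambda+\big(\sqrt{1-3\eta}-o(1)\big)L\omega .$$

A small enough $\eta$ completes the proof. □

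We use the factors of Lemma 7 in the objective of Step 1. Together with Section 6.1, this proves the last result.

**Theorem 3**

*(a) For every $\epsilon>0$ there is $k_0$ such that the factors $\gamma_1=\gamma_2=\beta$ and $\gamma_k=\lambda+(L-\epsilon)\sqrt{(\ln k)/k}$ for all $k\ge k_0$ are simultaneously attainable.*

*(b) Assume UGC and NP ⊄ BPP. For every $k\ge3$, no factors with $\gamma_2=\beta$ and $\gamma_k>\lambda_k$ are attainable, even on instances with only the lengths 2 and $k$. Here $\lambda_3<7/8$ and $\lambda_k=\lambda+(L+o(1))\sqrt{(\ln k)/k}$.*

Under the two assumptions, Theorems 1–3 determine the asymptotically best form of (1) for every factor from $3/4$ to $\beta$ on short clauses. They do not change the best known single ratio for MAX SAT. The exact trade-off for a small fixed length, such as $k=3$, remains open.
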